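# THE COMPUTATIONAL PRICE OF THE BEST CLASS BIAS IN CONFORMAL PREDICTION UNDER LABEL SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal transport and prior correction shrink conformal prediction sets by adding one bias per class to a model's logits. If the transported probabilities equal the true posterior, the two steps produce the size-optimal bias. We determine how closely efficient methods can approach the best bias without this assumption. We count the expected number of labels beyond the first, and require coverage $1-\alpha$ while the competing bias must reach $1-\alpha+\varepsilon$. For fixed $0<\varepsilon<\min(\alpha,1-\alpha)$ and known query proportions, we give an algorithm, polynomial in the number of classes $K$, whose approximation ratio is arbitrarily close to $1/(2\varepsilon)$. This constant is optimal among statistical-query algorithms with polynomial budgets. It is optimal among all polynomial-time algorithms if noisy parities on $n$ bits cannot be detected in time $2^{O(n^{2/3})}$. At equal coverage, a bias can average at most two labels while these two kinds of algorithms need $\Omega(\sqrt K)$ and $K^{1/2-\gamma}$ labels, respectively, for any fixed $\gamma>0$. Our algorithm does not output a bias. For $\varepsilon<(1-1/\sqrt2)\alpha$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time method that fixes a bias before seeing the test image cannot guarantee $K^{1-\gamma}$ labels even when single labels suffice.

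## 1 INTRODUCTION

A conformal predictor should reach its coverage target with as few labels as possible. For vision–language models, Conf-OT reduces set size by fitting optimal transport to the model's scores (Silva-Rodríguez et al., 2025).

Anonymous (2027) show that this transport amounts to a class bias shared by all images. Prior correction is a second bias (Saerens et al., 2002). Their predictor and its known-prior oracle therefore belong to one family, which thresholds a softmax of biased logits. Their Theorem 2 measures set size against the oracle at equal coverage. It assumes that transport recovers the true posterior, which makes the oracle optimal (Sadinle et al., 2019).

However, zero-shot logits need not satisfy this assumption. Without it, the oracle can use a constant fraction of all labels while another bias uses at most one (Proposition 1). The natural improvement is a method that competes with the best bias for arbitrary logits. Polynomially many examples suffice for this task, so the question is computational.

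To answer it, we separate two roles of a bias. It ranks the labels, and through the softmax denominator it sets the length of each list. We show that the ranking can be matched in polynomial time to any fixed accuracy. The list length can encode a parity, which hides it from efficient learners. In the worst case, the best efficient response is a random list length, and its cost is the ratio $1/(2\varepsilon)$.

The paper makes three contributions.

- For every fixed coverage slack $\varepsilon$, we come arbitrarily close to the ratio $1/(2\varepsilon)$ in polynomial time, given a sufficiently accurate query prior (Theorem 1).
- We prove a matching lower bound for $\varepsilon<\min(\alpha,1-\alpha)$, and a polynomial gap at equal coverage (Theorems 2 and 3). Both allow arbitrary prediction sets and an exactly known prior. They are unconditional for statistical queries and otherwise assume hardness of noisy parity.
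- We prove that fitting a bias with compact sets is NP-hard for $\varepsilon<(1-1/\sqrt2)\alpha$, so an efficient method with our guarantee must leave the bias family unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

## 2 RELATED WORK

**Conformal prediction under shift.** Prior weighting restores coverage under label shift (Podkopaev & Ramdas, 2021), and confidence regions account for estimated weights (Si et al., 2024; Li et al., 2026). Han et al. (2026) bound the labels needed for class-conditional sets under general shift. These works address sampling error. Our lower bounds persist with a known prior and any polynomial amount of data.

**Optimizing set size.** Bai et al. (2022) compete with a parametric family through constrained empirical risk minimization, without a polynomial-time guarantee. Lorieul et al. (2021) compare fixed and adaptive list lengths. Closest to our formulation, Gao et al. (2025) compete with Euclidean balls under a coverage slack. Their algorithm outputs ellipsoids, and their hardness results concern learners that must output balls. For class biases, we obtain lower bounds for unrestricted outputs that match the algorithm's constant.

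**Learning rankings.** Competing with the best ranking of changing action sets is at least as hard as learning DNF formulas (Kanade & Steinke, 2014). With one correct action per round, Emamjomeh-Zadeh et al. (2021) obtain a logarithmic approximation to the error by combining pairwise Hedge learners in a tournament. We build on their use of local learners. Using larger label sets and updating only the decisive one gives any fixed additive error for independent data, at the cost of a larger polynomial. Reducing to a short list before learning within it also appears in Brukhim et al. (2022).

**Hardness from parities.** We use the statistical-query model of Kearns (1998) and its standard orthogonality argument (Blum et al., 1994; Szörényi, 2009). Interpolating parity on typical inputs goes back to Aspnes et al. (1994), and Daniely (2016) used it to prove hardness of learning halfspaces. Gopalan et al. (2024) connect halfspaces to multiclass calibration. Our construction places several parities in the softmax denominator, where they control the list length.

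## 3 CLASS BIASES AND SET SIZE

This section defines the comparison and states the results. Appendix A contains the proofs.

### 3.1 Prediction sets and learners

An *instance* consists of class-conditional image laws $P_y$, a query prior $\pi_q$ and logits $\ell(x)\in\mathbb R^K$. Under label shift, calibration data share the laws $P_y$ but have prior $\pi_c$. For a query pair $(X,Y)$ and a possibly randomized predictor $\mathcal C$, define the coverage and the *surplus* by

$$
\mathrm{cov}(\mathcal C)=P(Y\in\mathcal C(X)),\qquad \mathrm{sur}(\mathcal C)=\mathbb E\,(|\mathcal C(X)|-1)_+ .
$$

Surplus is the E criterion of Vovk et al. (2016). Expected set size lies between $\mathrm{sur}(\mathcal C)$ and $1+\mathrm{sur}(\mathcal C)$.

A *bias predictor* has a temperature $\tau>0$, a bias $b\in\mathbb R^K$ and a threshold $t\in[0,1]$, and returns

$$
\mathcal B(x)=\{y:\ \mathrm{softmax}(\ell(x)/\tau+b)_y\ge t\}. \tag{1}
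$$

Let $\mathrm{OPT}(c)$ be the infimum of $\mathrm{sur}(\mathcal B)$ over bias predictors with coverage at least $c$.

A *learner* receives $\pi_q$, unlabeled query images and the test image, and returns a set. It may therefore be transductive. We consider two kinds of access to labels.

- A *sample learner* requests independent draws from any $P_y$. It can thus simulate a calibration set with any prior.
- A *statistical-query (SQ) learner* submits a class $y$ and a function $\phi$ with values in $[0,1]$. It receives $\mathbb E[\phi(X)\mid Y=y]$ up to an adversarial error, bounded by its *tolerance*. Transport updates, confusion matrices and class coverages are built from such averages.

A learner's coverage and surplus also average over its data and randomness. Fixed constants, including $\alpha\in(0,1)$, are rational. For running times, an image is presented by its rational probability vector $\mathrm{softmax}(\ell(x))$.

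The lower bounds for sample learners use the following assumption on learning parity with noise.

**(LPN)** For every fixed $\nu\in(0,1/2)$, every randomized algorithm with running time $2^{O(n^{2/3})}$ has advantage tending to zero in distinguishing two sources. The first gives independent pairs $(x,\langle z,x\rangle+e \bmod 2)$, with one uniform secret $z\in\{0,1\}^n$, uniform $x$ and $e\sim\mathrm{Bernoulli}(\nu)$. The second gives uniform pairs.

The best known algorithms take time $2^{O(n/\log n)}$ (Blum et al., 2003). Put $N_K=K^{\sqrt{\log_2K}}$. We call a learner *efficient* in either of two cases:

- **(E1)** It is an SQ learner with at most $N_K$ queries and tolerance at least $1/N_K$.
- **(E2)** It is a polynomial-time sample learner, and (LPN) holds.

In case (E1), a hard instance includes a choice of answers within the tolerance.

### 3.2 Transport versus the best bias

**Proposition 1 (Transport can miss the best bias).** *Fix $0\le\varepsilon<\alpha$. For every $K$ there is an instance with uniform $\pi_c=\pi_q$ and $\mathrm{OPT}(1-\alpha+\varepsilon)=0$ on which population transport and prior correction return a constant bias. With that bias, coverage $1-\alpha$ requires expected size at least $(1-\alpha)(\alpha-\varepsilon)K$ at every temperature.*

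Unlimited computation would remove this loss. At $\tau=1$, membership in (1) is a halfspace condition in the $2K$ parameters $(e^{b},te^{b})$. Standard VC bounds then estimate all coverages and surpluses to inverse-polynomial accuracy from polynomially many examples. All competing biases in our lower bounds have $\tau=1$.

### 3.3 The optimal ratio at fixed slack

**Theorem 1 (Upper bound).** *Fix $0<\varepsilon\le\alpha$ and $0<\eta\le1$, and put $\xi=\eta\varepsilon/36$. Give Algorithm 1 a prior $\hat\pi$ with $\mathrm{TV}(\hat\pi,\pi_q)\le\xi$ and a level $\delta\in(0,1)$. For every instance and every bias predictor $\mathcal B$ with $\mathrm{cov}(\mathcal B)\ge1-\alpha+\varepsilon$, the output $\mathcal C$ satisfies*

$$
\mathrm{cov}(\mathcal C)\ge1-\alpha+\xi,\qquad \mathrm{sur}(\mathcal C)\le\frac{1+\eta}{2\varepsilon}\,\mathrm{sur}(\mathcal B) \tag{2}
$$

*with probability at least $1-\delta$. As a sample learner, the algorithm runs in time polynomial in $K$ and $1/\delta$. As an SQ learner, it uses polynomially many queries of inverse-polynomial tolerance.*

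Taking $\delta=\min(\xi,K^{-2})$ gives marginal coverage at least $1-\alpha$ and surplus at most $\frac{1+\eta}{2\varepsilon}\mathrm{OPT}(1-\alpha+\varepsilon)+1/K$. The prior may be estimated on separate data.

**Theorem 2 (Matching lower bound).** *Fix $0<\varepsilon<\min(\alpha,1-\alpha)$ and $\eta>0$. There are arbitrarily large constants $v$ with the following property. For every efficient learner and all sufficiently large $K$, some instance has $\mathrm{OPT}(1-\alpha+\varepsilon)\le v$, while the learner has coverage below $1-\alpha$ or surplus at least*

$$
\frac{1-\eta}{2\varepsilon}\,v .
$$

Since $v$ can be arbitrarily large, an additive constant cannot improve the ratio. For example, at a 90% target against a bias with 91% coverage, the optimal ratio for efficient learners is 50.

### 3.4 Equal coverage and learners that output a bias

The size comparison of Anonymous (2027) is made at equal coverage. There the gap grows with the number of classes.

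**Theorem 3 (Equal coverage).** *Fix $\gamma>0$. For every efficient learner and all sufficiently large $K$, some instance has a bias predictor with coverage at least $1-\alpha$ and expected size at most 2. If the learner has coverage at least $1-\alpha$ on this instance, its expected size is at least $\sqrt K/6$ in case (E1), and at least $K^{1/2-\gamma}$ in case (E2).*

A sample learner is *proper* if it selects a bias predictor before seeing the test image.

**Theorem 4 (Proper learners).** *Fix $0\le\varepsilon<(1-1/\sqrt2)\alpha$ and $0<\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time proper learner has coverage at least $1-\alpha$ and expected size at most $K^{1-\gamma}$ on all instances with $\mathrm{OPT}(1-\alpha+\varepsilon)=0$.*

For $\varepsilon>0$, Theorem 1 gives expected size at most $1+1/K$ on the same instances.

## 4 METHOD

The algorithm learns separate comparison rules on small label sets and combines them by elimination. The rules need not agree with any single bias.

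### 4.1 Local experts and elimination

Draw $n_0=\lceil K^2/(\xi\delta)\rceil$ unlabeled query images. For $i<j$, let the grid $G_{ij}$ contain $+\infty$ and the observed values of $\ell_i-\ell_j$.

Fix a list length $L$ and a number of groups $g$, and put $m=\lceil L/\xi\rceil$. There are at most $K^m$ nonempty label sets $T$ with $|T|\le m$. An *expert* $h$ on $T$ chooses $\theta_{ij}\in G_{ij}$ for each pair $i<j$ in $T$. On image $x$, label $i$ beats $j$ if $\ell_i(x)-\ell_j(x)\ge\theta_{ij}$, and otherwise $j$ beats $i$. Let $h(x)$ contain the labels beaten by fewer than $L$ members of $T$. If there are more than $L$ such labels, set $h(x)=\emptyset$ instead. Each $T$ has at most $(n_0+1)^{m^2}$ experts.

Given a distribution $w_T$ over the experts on each $T$, define

$$
\mu_T(x,y)=\Pr_{h\sim w_T}[y\in h(x)],\qquad\text{so that}\qquad \sum_{y\in T}\mu_T(x,y)\le L. \tag{3}
$$

The predictor $\mathcal C_w$ assigns each label independently and uniformly to one of $g$ groups, afresh for each image. It treats each nonempty group in two stages.

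1. While at least $m$ labels remain, let $T$ be the first $m$ of them by index, and delete the label minimizing $\mu_T(x,\cdot)$. Ties are broken by index.
2. For the set $T$ that finally remains, draw $h\sim w_T$ and output $h(x)$.

The union of these outputs has at most $gL$ labels.

The *decisive set* $T^*$ is the set at which the true label is deleted, or the final set of its group if it survives. Write $\hat P$ for probability when the label has prior $\hat\pi$. An expert is rewarded only when its set is decisive:

$$
\mathrm{gain}_w(T,h)=\hat P\big(T^*=T,\ Y\in h(X)\big). \tag{4}
$$

### 4.2 Selecting the list length

The final predictor draws its list length uniformly from $\{1,\dots,A\}$. Grouping keeps $A$, and hence the exponent of the running time, bounded even when long lists are needed.

**Algorithm 1** Elimination with a random list length

1. Form the grids and set $A_0=\lceil6/\eta\rceil$.
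2. For each $g\le\lceil K/\varepsilon\rceil$ and $L\le A_0$, put $\zeta=\xi/K^m$ and $n_1=\lceil m^2\ln(n_0+1)/\zeta^2\rceil$. Start from uniform distributions $w^1$.
3. In rounds $s=1,\dots,n_1$, estimate every $\mathrm{gain}_{w^s}(T,h)$ within $\zeta$ by a number in $[0,1]$. Update each $w_T$ by Hedge (exponential weights).
4. Let $\mathcal C_{g,L}$ apply $\mathcal C_{w^s}$ for a uniform round $s$. For $A\le A_0$, let $\mathcal D_{g,A}$ apply $\mathcal C_{g,L}$ for a uniform $L\in\{1,\dots,A\}$.
5. Estimate the $\hat P$-coverage of each $\mathcal D_{g,A}$ within $\xi$. Accept it if the estimate is at least $1-\alpha+3\xi$.
6. Return the accepted predictor of least *cost* $g(A+1)/2-1$. If none is accepted, return the full label set.

Given a temperature and bias, order the labels by decreasing $\ell_y(x)/\tau+b_y$, with ties going to the smaller index. Let $R_g$ count the labels in the group of $Y$ that precede $Y$.

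**Lemma 1 (Matching the ranking).** *Fix a temperature and bias, and assume $\mathrm{TV}(\hat\pi,\pi_q)\le\xi$. With probability at least $1-\delta/2$ over the grids, the following holds for all $g,L$ whenever the estimates have the stated accuracy:*

$$
\mathrm{cov}(\mathcal C_{g,L})\ge P(R_g<L)-7\xi .
$$

In particular, $g=L=1$ matches the top-1 accuracy of any bias to a fixed additive error.

## 5 HARD INSTANCES

The instances for Theorems 2 and 3 imitate a model whose logits are exact log-posteriors.

### 5.1 Construction

Choose $Q=2^r\le K/4$, an integer $1\le k<Q$ and a rational mass $a\ge1/Q$, with $1-a-k/Q$ bounded below by a positive constant. These parameters may depend on $K$ and must be computable in time polynomial in $K$. Fix a noise rate $\nu\in[0,1/2)$, positive in case (E2). Set

$$
\kappa=\log_2K,\qquad n=\lceil4\kappa^{3/2}\rceil,\qquad d=\lceil\kappa^{7/8}\rceil,\qquad D=4d+2 .
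$$

**Images and logits.** An image consists of $r$ independent uniform blocks $x^1,\dots,x^r\in\{0,1\}^n$. A *character* is a function $\chi(x)=(-1)^{\sum_{l\in S}x^i_l}$ of one block, with $1\le|S|\le D$. There are at most $r(n+1)^D=K^{o(1)}$ characters.

The labels are a *default* label $0$, *ladder* labels $1,\dots,k$, and $K-1-k\ge3K/4$ *background* labels. For large $K$, we can assign each character its own two background labels $\chi^+,\chi^-$. With $\rho=(1-a-k/Q)/(K-1-k)$, define $\ell=\log p$ by

$$
p_0=a,\qquad p_j=\frac1Q\ \ (1\le j\le k),\qquad p_{\chi^\pm}(x)=\rho\Big(1\pm\frac{\chi(x)}2\Big), \tag{5}
$$

and $p_y=\rho$ for the other background labels. These probabilities sum to one. Since $\rho\le1/(3Q)$, every label other than $0$ has $p_y(x)\le1/Q$.

**Labels.** A *key* $V\in\{0,\dots,Q-1\}$ generates the label. If $V<k$, then $Y=k-V$. Otherwise $Y$ is drawn from $p(X)$ conditioned on not being a ladder label.

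In the *null instance*, $V$ is uniform and independent of $X$. Then $Y\mid X\sim p(X)$, so the logits give the true posterior.

A *planted instance* has a secret $z$ in the set $\mathcal Z$ of $n$-bit strings with more than $D$ ones. Note that $|\mathcal Z|=(1-o(1))2^n$. Let $U_z(x)$ be the integer whose $i$-th binary digit is $\langle z,x^i\rangle\bmod2$. The key is obtained by flipping each digit of $U_z(X)$ independently with probability $\nu$.

The planted key is uniform. It is also independent of each single character, because the corresponding linear forms over $\mathbb F_2$ are linearly independent. All these instances therefore have the same image law, the same logits and the same prior $\pi_q=\mathbb E\,p(X)$.

### 5.2 The planted bias and efficient learners

**Lemma 2 (Planted bias).** *Let $\beta=4\kappa e^{-2d^2/n}$, which tends to zero. Every planted instance has a bias predictor with $\tau=1$ and*

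$$
\mathrm{cov}(\mathcal B)\ge a+(1-\beta)(1-\nu)^r\frac kQ,\qquad \mathrm{sur}(\mathcal B)\le\frac{k(k+1)}{2Q}.
$$

This bias computes $U_z$ in the softmax denominator and ends the list at the ladder label that $U_z$ indicates. An efficient learner instead pays one label for each $1/Q$ of coverage above $a$.

**Lemma 3 (Cost for efficient learners).** *For every efficient learner and all sufficiently large $K$, there is a planted instance on which*

$$
\mathrm{sur}\ge Q(\mathrm{cov}-a)-1/K .
$$

The instances for Theorem 3 have $0<1-\alpha-a\le\sqrt{2/K}$. Under a calibration prior with default mass $1-\alpha$, the set $\{0\}$ meets the target. A known label shift of total variation at most $\sqrt{2/K}$ can thus raise the size available to efficient learners from one label to a power of $K$, while the best bias needs at most two.

## 6 LIMITATIONS

All results are worst-case statements, and the hard logits are artificial. They do not satisfy the class symmetry used by Anonymous (2027) and do not contradict that paper's theorems. The exponent in Theorem 1 depends on $\varepsilon$ and $\eta$, so the algorithm is not practical as written. We prove no upper bound matching Theorem 3, and Theorem 4 covers only part of the range of slacks.

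## 7 CONCLUSION

Transport and prior correction find the best class bias when transport recovers the true posterior. For arbitrary logits and fixed $0<\varepsilon<\min(\alpha,1-\alpha)$, the optimal surplus ratio is $1/(2\varepsilon)$ for statistical queries and, under (LPN), for polynomial time. The loss comes from choosing a list length for each image, and exact knowledge of the query prior does not remove it.

## A PROOFS

### A.1 Proposition 1 (Transport can miss the best bias)

Use labels $0,\dots,K-1$ and put $k=\lfloor(\alpha-\varepsilon)K\rfloor$. Class $y$ has one image. Its logits are $0$ at $y,y+1,\dots,y+k$ modulo $K$, and $-\Lambda$ elsewhere.

The matrix of exponentiated logits is circulant, so its row sums are equal and so are its column sums. Every Sinkhorn scaling is therefore constant. Prior correction adds zero because $\pi_c=\pi_q$. Under a constant bias, a set containing the true label contains all $k+1\ge(\alpha-\varepsilon)K$ tied labels. This proves the size bound.

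Now take $\tau=1$, $b_y=-y\log3$ and $t=3/5$. Every set has at most one label. For $y\le K-1-k$, the probability of the true label tends to $(\sum_{i=0}^k3^{-i})^{-1}>2/3$ as $\Lambda\to\infty$. For large $\Lambda$, coverage is thus at least $1-k/K\ge1-\alpha+\varepsilon$. □

### A.2 Lemma 1 (Matching the ranking)

**Step 1. Rounding.** For $i<j$, label $i$ precedes $j$ exactly when $\ell_i-\ell_j\ge\theta^*_{ij}:=\tau(b_j-b_i)$. Let $\theta_{ij}$ be the smallest grid value that is at least $\theta^*_{ij}$.

The two thresholds disagree on $X$ only if $\theta^*_{ij}\le\ell_i(X)-\ell_j(X)<\theta_{ij}$. In that case, among $X$ and the $n_0$ grid images, $X$ is the unique image with the smallest difference at or above $\theta^*_{ij}$. By exchangeability, this has probability at most $1/(n_0+1)$.

A union bound over pairs gives total disagreement probability at most $\xi\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$ the grids have conditional disagreement probability at most $\xi$. Fix such grids. Let $\mathcal E$ be the event that all comparisons agree on $X$ and $R_g<L$. Then

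$$
P(\mathcal E)\ge P(R_g<L)-\xi. \tag{6}
$$

**Step 2. Gain of the rounded bias.** Let $h_T$ be the restriction of $\theta$ to $T$. The decisive set contains $Y$ and lies in its group. On $\mathcal E$, the comparisons form a total order in which fewer than $L$ members of $T^*$ precede $Y$. Hence $Y\in h_{T^*}(X)$. For every $w$, it follows that

$$
\sum_T\mathrm{gain}_w(T,h_T)\ge\hat P(\mathcal E). \tag{7}
$$

**Step 3. Gain of the algorithm.** If $Y$ is deleted, it minimizes $\mu_{T^*}(X,\cdot)$ over $m$ labels, so (3) gives $\mu_{T^*}(X,Y)\le L/m\le\xi$. If $Y$ survives, it is output with conditional probability $\mu_{T^*}(X,Y)$. Therefore

$$
\sum_T\mathbb E_{h\sim w_T}\mathrm{gain}_w(T,h)=\hat{\mathbb E}\,\mu_{T^*}(X,Y)\le\hat P(Y\in\mathcal C_w(X))+\xi. \tag{8}
$$

**Step 4. Regret.** For any sequence of $n_1$ gain vectors in $[0,1]^H$, suitably tuned Hedge has average gain at least that of the best expert minus $\sqrt{\ln|H|/(2n_1)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Our choice of $n_1$ makes this term at most $\zeta$. Replacing estimated gains by true gains adds $2\zeta$.

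Summing over at most $K^m$ sets gives average regret at most $3\xi$ against the experts $h_T$. With (7) and (8), this yields

$$
\hat P(Y\in\mathcal C_{g,L}(X))\ge\hat P(\mathcal E)-4\xi .
$$

The probability of any event differs by at most $\xi$ between $\hat P$ and $P$. Applying this to both sides and using (6) proves the lemma. □

### A.3 Theorem 1 (Upper bound)

**Step 1. Resources.** For fixed $\varepsilon$ and $\eta$, the value of $m$ is bounded. The numbers of sets, experts and rounds are therefore polynomial in $K$ and $1/\delta$, as is $1/\zeta$.

Every estimated quantity has the form $\sum_y\hat\pi(y)\mathbb E[\phi_y(X)\mid Y=y]$, where $\phi_y$ averages an indicator over the predictor's randomness. It costs $K$ statistical queries. Each indicator can also be simulated in polynomial time from a draw of $P_y$. With polynomially many fresh draws, Hoeffding's inequality makes all estimates accurate with probability at least $1-\delta/2$. Assume this event and the event in Lemma 1 for the temperature and bias of $\mathcal B$.

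**Step 2. Coverage.** Each estimate in line 5 is within $2\xi$ of the true coverage. Every accepted predictor therefore has coverage at least $1-\alpha+\xi$, as does the full label set. Conversely, every candidate with coverage at least $1-\alpha+5\xi$ is accepted.

**Step 3. Random list length.** Put $v=\mathrm{sur}(\mathcal B)$. If $Y\in\mathcal B(X)$, every label preceding $Y$ also lies in $\mathcal B(X)$. Each joins the group of $Y$ with probability $1/g$. Thus

$$
\mathbb E\big[R_g\mathbf 1\{Y\in\mathcal B(X)\}\big]\le v/g .
$$

For uniform $L\in\{1,\dots,A\}$, the conditional probability of $L\le R_g$ is at most $R_g/A$. Lemma 1 gives

$$
\mathrm{cov}(\mathcal D_{g,A})\ge1-\alpha+\varepsilon-\frac v{gA}-7\xi .
$$

Hence $\mathcal D_{g,A}$ is accepted whenever $gA\ge u$, where

$$
u=\frac v{\varepsilon-12\xi}=\frac v{\varepsilon(1-\eta/3)} .
$$

**Step 4. Surplus.** Since $\mathcal C_{g,L}$ has at most $gL$ labels, the surplus of $\mathcal D_{g,A}$ is at most its cost. If $u=0$, the pair $g=A=1$ is accepted and has cost zero.

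Otherwise take $g=\lceil u/A_0\rceil$ and $A=\lceil u/g\rceil$. Then $A\le A_0$, and $v\le K$ gives $g\le\lceil K/\varepsilon\rceil$. This pair is accepted, and its cost satisfies

$$
\frac{g(A+1)}2-1\le\frac u2+g-1\le\frac u2\Big(1+\frac2{A_0}\Big)\le\frac{1+\eta/3}{1-\eta/3}\cdot\frac v{2\varepsilon}\le\frac{1+\eta}{2\varepsilon}\,v .
$$

The last step uses $\eta\le1$. The returned predictor has no greater cost. □

### A.4 Lemma 2 (Planted bias)

**Step 1. A polynomial for the key.** Let $\sigma_i=\sum_lz_lx^i_l$, summed over the integers, and let $|z|$ be the number of ones in $z$. Let $I$ contain the integers within distance $d$ of $|z|/2$. Call $x$ *typical* if every $\sigma_i$ lies in $I$.

Let $\psi_1$ be the polynomial of degree at most $2d$ that interpolates $\sigma\bmod2$ on $I$. Let $\psi_2(\sigma)=\prod_{s\in I}(\sigma-s)^2$. It has degree at most $D$, vanishes on $I$, and is at least 1 at every other integer. For sufficiently large $\Gamma$, the function

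$$
F(x)=\sum_{i=1}^r\big(2^{i-1}\psi_1(\sigma_i)+\Gamma\psi_2(\sigma_i)\big)
$$

equals $U_z(x)$ on typical images and is at least $Q$ on all others. Each summand has degree at most $D$ in the bits of one block. Hence $F=c_0+\sum_\chi c_\chi\chi$ for some real coefficients.

**Step 2. Placing it in the denominator.** Write $\omega_y(x)=e^{b_y}p_y(x)$. Set

$$
e^{b_{\chi^\pm}}=(|c_\chi|+1\pm c_\chi)/\rho ,
$$

and give the other background labels bias zero. By (5), $\omega_{\chi^+}+\omega_{\chi^-}=2(|c_\chi|+1)+c_\chi\chi$. The background weights thus sum to $B+F(x)$ for a constant $B$.

Put $t=1/(k+2)$. For a large number $W$, choose the remaining biases so that

$$
\omega_j=t(W+k-j)\quad(1\le j\le k),\qquad \omega_0=W-B-\sum_{j=1}^k\omega_j .
$$

The total weight is $W+F(x)$. Ladder label $j$ therefore belongs to $\mathcal B(x)$ exactly when $F(x)\le k-j$.

As $W\to\infty$, the normalized default weight tends to $2t$, and every normalized background weight tends to zero. The image space is finite. So for large $W$ all weights are positive, label $0$ is always included, and no background label is included. Consequently,

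$$
\mathcal B(x)=\begin{cases}\{0,1,\dots,k-U_z(x)\}&\text{if $x$ is typical and }U_z(x)<k,\\ \{0\}&\text{otherwise.}\end{cases}
$$

**Step 3. Surplus and coverage.** Since $U_z(X)$ is uniform, the surplus is at most $\sum_{u=0}^{k-1}(k-u)/Q=k(k+1)/(2Q)$.

Hoeffding's inequality gives $P(\sigma_i\notin I)\le2e^{-2d^2/n}$. The blocks are independent and each parity is uniform, so conditioning on $U_z(X)$ at most doubles this probability. Given any value of $U_z(X)$, the image is therefore typical with probability at least $1-\beta$.

The label is covered when $Y=0$. It is also covered on the disjoint event that $X$ is typical, $U_z(X)<k$ and no digit is flipped. Adding the two probabilities gives the claim. □

### A.5 Lemma 3 (Cost for efficient learners)

For the set $\mathcal C$ returned on the test image, define

$$
\Psi=\mathbf 1\{Y\in\mathcal C\}-(|\mathcal C|-1)_+/Q\in[-K,1].
$$

Since $a\ge1/Q$ and all other labels have probability at most $1/Q$, every label set $S$ satisfies $\sum_{y\in S}p_y(x)\le a+(|S|-1)_+/Q$. Thus every learner has

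$$
\mathbb E_{\mathrm{null}}\Psi\le a. \tag{9}
$$

As $Q\le K$, it suffices to find $z\in\mathcal Z$ with $\mathbb E_z\Psi\le a+K^{-2}$.

**Case (E1), one query.** Relative to the uniform law, class $y$ has null density $f_y=p_y/\pi_q(y)\le3/2$. Its planted density is $f_y(x)\lambda_y(U_z(x))$, where

$$
\lambda_y(u)=\begin{cases}Q\,P(V=k-y\mid U_z=u)&\text{if }1\le y\le k,\\ P(V\ge k\mid U_z=u)/(1-k/Q)&\text{otherwise.}\end{cases}
$$

The function $\lambda_y$ does not depend on $z$. It takes values in $[0,Q]$ and has mean 1 under uniform $u$, so its variance is at most $Q$.

Distinct nonzero secrets $z,z'$ are linearly independent over $\mathbb F_2$. Hence $U_z(X)$ and $U_{z'}(X)$ are independent, and the functions $\lambda_y(U_z)-1$ are pairwise orthogonal. For a query $(y,\phi)$, let $\Delta_z$ be its planted value minus its null value. Bessel's inequality gives

$$
\sum_{z\in\mathcal Z}\Delta_z^2=\sum_{z\in\mathcal Z}\big\langle\phi f_y,\lambda_y(U_z)-1\big\rangle^2\le Q\,\mathbb Ef_y^2\le2Q .
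$$

Say that the query *exposes* $z$ if $|\Delta_z|>1/N_K$. For large $K$ we have $|\mathcal Z|\ge2^{n-1}\ge N_K^4/2$. One query therefore exposes at most a fraction $4K/N_K^2$ of the secrets.

**Case (E1), a whole run.** On instance $z$, answer each query with its null value unless it exposes $z$. In that case give its exact value. These answers respect the tolerance.

The *reference run* receives null answers throughout. It depends only on the test image, the unlabeled images and the learner's randomness, whose joint law does not depend on $z$. For uniform $z\in\mathcal Z$, the actual run thus differs from the reference run with probability at most $4K/N_K$.

The reference run has the same surplus on every instance. Its coverage is $\sum_y\pi_q(y)\mathbb E[\phi_y(X)\mid Y=y]$, where $\phi_y(x)$ is its probability of including $y$ on test image $x$. Apply the exposure bound to each query $(y,\phi_y)$. Averaged over $z$, the planted coverage of the reference run exceeds its null coverage by at most $1/N_K+4K/N_K^2$.

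Combining these facts with (9), the average of $\mathbb E_z\Psi$ is at most

$$
a+\frac1{N_K}+\frac{4K}{N_K^2}+\frac{4K(K+1)}{N_K}.
$$

This is at most $a+K^{-2}$ for large $K$, so a suitable secret exists.

**Case (E2).** Suppose that for infinitely many $K$, every $z\in\mathcal Z$ has $\mathbb E_z\Psi>a+K^{-2}$. We construct a distinguisher for (LPN).

Take $r$ samples from the unknown source. Use their vectors as the blocks of $X$ and their bits as the digits of $V$, and generate $Y$ as in Sec. 5.1. Uniform samples produce the null instance. Noisy parities produce planted instance $z$ whenever $z\in\mathcal Z$, which has probability $1-o(1)$. Every class has mass $\Omega(1/K)$, so rejection sampling supplies draws from each $P_y$ in polynomial time, with negligible failure probability.

By repeating the learner polynomially many times, estimate $\mathbb E\Psi$ with error below $K^{-2}/2$ and failure probability at most $2^{-n}$. Given $n$, do this for every $K$ with $\lceil4(\log_2K)^{3/2}\rceil=n$. Accept if some estimate exceeds its value of $a+K^{-2}/2$.

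Each such $K$ is at most $2^{n^{2/3}}$, so the total time is $2^{O(n^{2/3})}$. By (9), uniform samples are accepted with probability $o(1)$. For infinitely many $n$, noisy parities are accepted with probability $1-o(1)$. This contradicts (LPN). □

### A.6 Theorem 2 (Matching lower bound)

Take $Q=2^r$ to be a large constant, and set

$$
k=\lfloor2\varepsilon Q\rfloor,\qquad a=1-\alpha+\varepsilon-\frac{k-1}Q,\qquad v=\frac{k(k+1)}{2Q}.
$$

Since $\varepsilon<1/2$, we have $k<Q$. Moreover, $a\ge1-\alpha-\varepsilon>0$ and $1-a-k/Q=\alpha-\varepsilon-1/Q$. The conditions of Sec. 5.1 therefore hold for large $Q$ and $K\ge4Q$.

Fix $\nu>0$ so small that $(1-\nu)^rk>k-1$. For large $K$, Lemma 2 gives a bias predictor with coverage at least $a+(k-1)/Q=1-\alpha+\varepsilon$ and surplus at most $v$.

On the instance from Lemma 3, a learner with coverage at least $1-\alpha$ has surplus at least

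$$
Q(1-\alpha-a)-1/K=k-1-\varepsilon Q-1/K\ge\varepsilon Q-3 .
$$

As $Q\to\infty$, we have $v\sim2\varepsilon^2Q$. Thus $v\to\infty$ and $(\varepsilon Q-3)/v\to1/(2\varepsilon)$. Every sufficiently large $Q$ gives the stated bound. □

### A.7 Theorem 3 (Equal coverage)

Let $Q$ be the largest power of two not exceeding $K/4$, so that $Q>K/8$. Set

$$
k=\lfloor\sqrt Q\rfloor,\qquad a=1-\alpha-\frac{(1-\nu)^rk}{2Q}.
$$

The conditions of Sec. 5.1 hold for large $K$, because $a\to1-\alpha$ and $k/Q\to0$. Once $\beta\le1/2$, Lemma 2 gives coverage at least $1-\alpha$ and surplus at most 1. The expected size is then at most 2.

By Lemma 3, coverage $1-\alpha$ forces surplus at least $(1-\nu)^rk/2-1/K$ on some planted instance. In case (E1), take $\nu=0$. Since $k/2\ge\sqrt{K/32}-1/2$, the bound exceeds $\sqrt K/6$ for large $K$. In case (E2), fix $\nu\in(0,1/2)$ with $1-\nu\ge2^{-\gamma/2}$. Then $(1-\nu)^r\ge K^{-\gamma/2}$, and the bound exceeds $K^{1/2-\gamma}$ for large $K$. □

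### A.8 Theorem 4 (Proper learners)

We use a consequence of the 2-to-2 games theorem (Khot et al., 2017; 2023; Dinur et al., 2018). For every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(1-1/\sqrt2-\delta)n$ from those whose independent sets all have size at most $\delta n$.

**Step 1. Construction.** Since $\alpha/\sqrt2<\alpha-\varepsilon$, we can choose $h\in(\alpha,1)$ and a small $\delta>0$ with

$$
h(1/\sqrt2+\delta)\le\alpha-\varepsilon,\qquad h(1-2\delta)>\alpha .
$$

Given a graph, create $s=n^{\lceil1/\gamma\rceil}$ labels for each vertex, called its *copies*, and add a label $0$. Then $K=ns+1$ and $K^{1-\gamma}=o(s)$. Label $0$ has query mass $1-h$, and the copies share mass $h$ equally.

Each class has one image. For a copy of vertex $u$, the logits are zero at that copy and at all copies of the neighbors of $u$. For label $0$, only its own logit is zero. All other logits equal $-2\log(2K)$.

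**Step 2. A large independent set.** Let $I$ be independent with $|I|\ge(1-1/\sqrt2-\delta)n$. Give its copies bias $\log(2K)$ and all other labels bias zero. Take $\tau=1$ and $t=2/3$, so every set has at most one label.

On the image of a copy from $I$, the true label has weight $2K$ and every other label has weight at most 1. On the image of label $0$, the true label has weight 1 and every other label has weight at most $1/(2K)$. Both kinds of image are covered. Coverage is at least $1-h(1/\sqrt2+\delta)\ge1-\alpha+\varepsilon$, so $\mathrm{OPT}(1-\alpha+\varepsilon)=0$.

**Step 3. No large independent set.** Fix any bias predictor. Call a copy *cheap* if the set on its image contains it and has at most $\delta s$ labels. Call a vertex *heavy* if it has more than $\delta s$ cheap copies.

Suppose two adjacent vertices are heavy. Among their cheap copies, take one with the smallest bias. On its image, all cheap copies of the other vertex have the same logit and at least the same bias. They are all included, so the set has more than $\delta s$ labels. This contradicts cheapness.

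The heavy vertices are therefore independent and number at most $\delta n$. At most a fraction $2\delta$ of the copies is cheap. Markov's inequality for the other covered copies gives

$$
\mathrm{cov}-\frac{\mathbb E|\mathcal B(X)|}{\delta s}\le1-h(1-2\delta)<1-\alpha. \tag{10}
$$

By averaging, (10) holds for every proper learner.

**Step 4. Decision.** A learner with the claimed guarantee makes the left side of (10) at least $1-\alpha-o(1)$ in Step 2. In Step 3, that quantity is below $1-\alpha$ by a positive constant. The instance can be sampled in polynomial time, so repeated simulation distinguishes the two cases with high probability. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
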